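\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Mean}{\texttt{R-Mean}}
\newcommand{\Reg}{\texttt{R-Regress}}
\newcommand{\Pair}{\texttt{R-Pair}}
\newcommand{\Feat}{\texttt{R-Features}}
\newcommand{\Plan}{\texttt{R-PSDP}}
\title{Replicable Reinforcement Learning with Learned Features:\\ An Equivalence with Replicable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

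\begin{document}
\maketitle

\begin{abstract}
A replicable algorithm returns the same output when it is rerun with the same seed on fresh data. Replicable reinforcement learning (RL) is known to be possible in tabular Markov decision processes (MDPs) and in linear MDPs with given features. Whether the features can also be learned was left open. We answer this question for every function class at once. Suppose that there are finitely many actions, and that a class $\cF$ contains the mean rewards and the Bellman backups of all bounded functions. We prove that such MDPs can be learned replicably if and only if supervised regression over $\cF$ can be done replicably, and that polynomial sample bounds transfer in both directions. No bound on rank, eluder dimension or coverability is assumed. The proof rests on a structural theorem: a bound on the fat-shattering dimension of one-step backups at a single scale forces $k$-step backups to have low rank, up to an error exponentially small in $k$. The reduction gives a polynomial-time replicable algorithm for sparse linear MDPs, and oracle-efficient ones for low-rank MDPs and two-layer networks of unbounded width. Two runs learn identical features and return identical policies.
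\end{abstract}

\section{Introduction}

Training an RL agent twice in one environment often produces two different agents. Impagliazzo et al.~\cite{ILPS22} proposed a strict remedy, called replicability: once the internal randomness is fixed, resampling the data should rarely change the output. Replicable RL algorithms were first found for tabular MDPs~\cite{EHKS23,KVYZ23,HLYY25}. Eaton et al.~\cite{EHK+25} then reached linear MDPs by making ridge regression and covariance estimation replicable.

Their algorithms are handed a low-dimensional feature map, whereas the agents whose instability motivates the subject learn their own features. Eaton et al.\ therefore pose replicable feature learning in low-rank MDPs as an open problem. Behind it lies a broader question. Suppose that we can train some family of models replicably on supervised data. Is that enough for replicable RL with those models?

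There is reason to doubt it. Regression is accurate on average over the data it has seen, while exploration has to find the states on which it is wrong. In a linear model the covariance matrix identifies those states. A general model has no such matrix, and the theory of RL compensates with a second assumption, such as small Bellman rank, eluder dimension or coverability~\cite{JKA+17,WSY20,XFB+23}.

We show that no second assumption is needed when there are finitely many actions. We keep one property of linear and low-rank MDPs: the backup of every bounded function lies in the model class. Our contributions are the following.
\begin{enumerate}
\item We prove that if one-step backups are learnable at one coarse scale, then multi-step backups have low rank to very fine accuracy (Theorem~\ref{thm:smooth}). This yields a replicable procedure that learns features by predicting several steps ahead (Theorem~\ref{thm:features}).
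\item We prove that replicable RL and replicable regression are equivalent for every function class, with polynomial overhead in samples (Theorem~\ref{thm:equiv}). The regressor is a black box. It may be improper, and it has to be accurate only on realizable data.
\item We make the reduction efficient for combinations of functions from a large dictionary (Theorem~\ref{thm:dict}). This solves the feature learning problem of~\cite{EHK+25} for low-rank MDPs with a single-level maximization oracle, and for sparse linear MDPs with no oracle.
\end{enumerate}

\section{Preliminaries}

An episodic MDP has a measurable state space $\cS$, an action set $\cA$ of finite size $A\ge2$, a horizon $H$ and an initial distribution $q$. Taking action $a$ in state $s$ at step $h\in[H]$ gives a random reward in $[0,1]$ with mean $R_h(s,a)$ and, if $h<H$, a next state drawn from $P_h(\cdot\mid s,a)$. Policies are Markov. We write $d_h^\pi$ for the law of $s_h$ under $\pi$ and $J(\pi)$ for the expected total reward. A policy $\hat\pi$ is $\varepsilon$-optimal if $J(\hat\pi)\ge J(\pi)-\varepsilon$ for all $\pi$. The learner can only run episodes starting from $q$.

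\textbf{Notation:} All functions are measurable, and $\log$ has base two. For a measure $\mu$ we write $\mu(f)=\int f\,d\mu$, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. The backup operators are
\[
(P_h^aV)(s)=\int V\,dP_h(\cdot\mid s,a),\qquad \bar P_h=\frac1A\sum_aP_h^a .
\]
Accuracy, replicability and failure parameters lie in $(0,1)$, and $c_0,c_1,c_2\ge1$ are absolute constants.

\subsection{Closed Markov decision processes}

Fix a class $\cF$ of functions from $\cS$ to $[0,1]$.

\begin{definition}[Closed MDP]
An MDP is \emph{$\cF$-closed} if $R_h(\cdot,a)\in\cF$ and $P_h^aV\in\cF$ for all steps $h$, all actions $a$ and all $V:\cS\to[0,1]$.
\end{definition}

This is the closure assumption of Wang et al.~\cite{WSY20}, stated for each action and without their bound on the eluder dimension. Linear MDPs~\cite{JYWJ20} are closed for the linear functions of their features. Low-rank MDPs~\cite{AKKS20} are closed for the union of these classes over all candidate feature maps.

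A closed MDP can be far from low rank even when $\cF$ is easy to learn. Let $\cS=\mathbb F_2^p\setminus\{0\}$ and $\psi_t(s)=\langle s,t\rangle\in\{0,1\}$. From $s$, move to a uniform $t$ with $\langle s,t\rangle=1$. Then $PV=2^{1-p}\sum_tV(t)\psi_t$ has coefficients of $\ell_1$-norm at most $2$, so all backups can be learned from $\poly(p)$ samples at constant accuracy. However, $P\psi_u=\frac12+\frac12\one_{\{u\}}$ for every state $u$. Both the rank and the eluder dimension are therefore exponential in $p$.

Points $s_1,\dots,s_v$ are \emph{$\beta$-shattered} by $\cF$ if there are thresholds $t_i$ such that, for each $\sigma\in\{\pm1\}^v$, some $f\in\cF$ has $\sigma_i(f(s_i)-t_i)\ge\beta$ for all $i$. The largest such $v$ is $\fat_\beta(\cF)$. We use a standard covering bound in the following loose form.

\begin{proposition}[\cite{ABCH97}; see also Theorem 12.8 of~\cite{AB99}]\label{prop:cover}
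Let $\beta\in(0,1]$ and $v\ge\max\{1,\fat_{\beta/4}(\cF)\}$. The restriction of $\cF$ to any $N$ points is covered by at most $2^{c_0v\log^2(2N/\beta)}$ sup-norm balls of radius $\beta$.
\end{proposition}

\subsection{Replicability}

\begin{definition}[Replicability~\cite{ILPS22,EHKS23}]
An algorithm is \emph{$\rho$-replicable} if, for every data distribution or MDP, two runs that share a random seed and receive independent data return different outputs with probability at most $\rho$.
\end{definition}

Outputs are finite strings which, together with the seed, describe functions or policies. Call an algorithm \emph{$\rho$-stable} if, for each distribution, its output equals some function of the seed alone with probability at least $1-\rho$. That function is its \emph{canonical answer}. A $\rho$-stable algorithm is $2\rho$-replicable. A $\rho$-replicable algorithm is $\rho$-stable, as one sees by taking the most likely output for each seed.

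\begin{definition}[Replicable regressor]\label{def:reg}
A \emph{replicable regressor} for $\cF$ takes $\eta,\rho,\delta$ and $n(\eta,\rho,\delta)$ i.i.d.\ examples $(s,y)\in\cS\times\{0,1\}$, and returns $g:\cS\to[0,1]$. It is $\rho$-replicable. If $s\sim\mu$ and $\E[y\mid s]=f(s)$ for some $f\in\cF$, then $\|g-f\|_\mu\le\eta$ with probability at least $1-\delta$. We take $n$ to be nonincreasing in each argument.
\end{definition}

\section{Replicable tools for learned features}

This section develops the tools that replace a given feature map. We first show that good features exist a few steps ahead, and then show how to find them replicably.

\subsection{Multi-step backups have low rank}\label{sec:smooth}

A \emph{$k$-step backup} is a product $T=T_0T_1\cdots T_{k-1}$ in which each $T_j$ is $\bar P_{h+j}$ or some $P_{h+j}^a$.

\begin{theorem}[Smoothing]\label{thm:smooth}
Consider an $\cF$-closed MDP. Let $\alpha\in(0,1/2]$, $v\ge\max\{1,\fat_{\alpha/16}(\cF)\}$ and $k\ge1$. Put
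\[
\gamma=\alpha^k,\qquad m_0=c_1kAv\log^2(Av/\gamma).
\]
For every $k$-step backup $T$ and every distribution $\mu$, any subset of $\{TV:\ V:\cS\to[0,1]\}$ whose members are pairwise more than $2\gamma$ apart in $L_2(\mu)$ has size at most $2^{m_0}$.
\end{theorem}

The hypothesis concerns only the scale $\alpha$. The conclusion concerns the scale $\alpha^k$, and its entropy bound is polylogarithmic in that scale, much as for a parametric class. The reason is that closure applies to differences. If two functions are within $r$ of each other, their difference divided by $r$ is again bounded, so its backup can be covered at scale $\alpha$. Each step therefore gains a factor $\alpha$ at an additive cost in entropy. This adapts the multiplicativity of entropy numbers of operators~\cite{CS90} to classes that have no finite sup-norm cover.

\begin{corollary}\label{cor:rank}
In the setting of Theorem~\ref{thm:smooth}, the following hold.
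\begin{enumerate}
\item[(a)] For any $V_1,\dots,V_m:\cS\to[0,1]$, the map $w\mapsto\sum_iw_iTV_i$ from $\mathbb R^m$ to $L_2(\mu)$ has at most $m_0$ singular values larger than $2m\gamma$.
\item[(b)] For any step $h$, policies $\pi_1,\dots,\pi_K$ and disjoint sets $D_1,\dots,D_K\subseteq\cS$,
\[
\sum_{i=1}^Kd_h^{\pi_i}(D_i)\le A^k\bigl(4\gamma K+3\sqrt{m_0K}\bigr).
\]
\end{enumerate}
\end{corollary}

Part (a) will bound the number of features. Part (b) says that a long sequence of policies cannot keep reaching new states, and it will bound the number of exploration rounds. Looking ahead through $k$ uniform actions costs a factor $A^k$. When $\alpha$ is a small power of $1/A$, the gain $\alpha^k$ far outweighs this cost. The proofs are in Appendix~\ref{app:smooth}.

\subsection{Replicable pair search}\label{sec:pair}

Our RL algorithm touches the data only through three supervised routines.

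\begin{definition}[Routines]\label{def:routines}
Each routine receives $\eta,\rho,\delta$ and sample access to a distribution. It is $\rho$-stable on every distribution, and its answer is \emph{valid} with probability at least $1-\delta$.
\begin{itemize}
\item \Mean{} samples a number in $[0,1]$. A valid answer is within $\eta$ of its mean.
\item \Reg{} samples $(s,y)\in\cS\times[0,1]$ with $s\sim\mu$ and returns $g:\cS\to[0,1]$. Whenever $\E[y\mid s]=f(s)$ with $f\in\cF$, validity requires $\|g-f\|_\mu\le\eta$.
\item \Pair{}, with ratio $\theta\in(0,1]$, samples $(s,s',c)\in\cS\times\cS\times[-1,1]$ and returns $u,g:\cS\to[0,1]$. Validity requires
\[
\bigl|\E[c\,u(s)g(s')]\bigr|\ge\theta\sup_{f,f'\in\cF}\bigl|\E[c\,f(s)f'(s')]\bigr|-\eta .
\]
\end{itemize}
\end{definition}

Rounding an empirical mean to a randomly shifted grid implements \Mean{} with $O(\log(2/\rho\delta)/(\rho\eta)^2)$ samples~\cite{ILPS22}. A replicable regressor implements \Reg{}, once each label $y$ is replaced by a coin of bias $y$. Pair search is an agnostic problem and looks harder, but a realizable regressor suffices for it too.

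\begin{theorem}[Pair search from regression]\label{thm:pair}
A replicable regressor for $\cF$ yields \Pair{} with ratio $1$ and sample complexity $\poly(n,1/\eta,\log(2/\rho\delta))/\rho^2$, where $n=n(\eta/8,\delta/24,\delta/24)$. Moreover, $\fat_\beta(\cF)\le6\,(n(\beta/3,1/2,1/2)+1)$ for all $\beta\in(0,1)$.
\end{theorem}

We run the regressor on every labeling of an unlabeled sample, as in the realizable-to-agnostic reductions of~\cite{HKLM22,BGH+23}. Replicability ensures that a good pair appears in the resulting list for most samples. Few pairs can appear so often, and we select among those with a shared random perturbation. Appendix~\ref{app:pair} gives the proof.

\subsection{Replicable feature learning}\label{sec:features}

From now on, fix a target accuracy $\varepsilon$, a ratio $\theta$ for \Pair{}, and a known bound $v\ge\max\{1,\fat_{A^{-40}}(\cF)\}$. Let $W=A^k$ be the least power of $A$ such that
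\begin{equation}\label{eq:W}
W\ge c_2\max\{(Av)^2,\ H^2/\varepsilon,\ 1/\theta\}.
\end{equation}
Every other parameter is determined by $W$ and $A$:
\begin{equation}\label{eq:params}
\gamma=W^{-36},\quad\lambda=W^{-68},\quad\eta=W^{-174},\quad\tau=W^{-2},\quad K=W^7,\quad\Theta=W^{11},\quad C=AW^{21}.
\end{equation}
Theorem~\ref{thm:smooth} applies with $\alpha=A^{-36}$, since $\alpha/16\ge A^{-40}$. It gives $m_0=O(\sqrt W\log^3W)$. We choose $c_2\ge24$ large enough that
\begin{equation}\label{eq:m0}
m_0\log(1+W/\lambda)\le W .
\end{equation}
All routines are called with accuracy $\eta$, stability $\rho/(2W^{12})$ and failure probability $\delta/W^{12}$. Each call uses fresh episodes and its own block of the seed.

A \emph{roll-in} for step $h$ is the law of $s_h$ under a known finite mixture of policies. Algorithm~\ref{alg:features} starts from a roll-in. It repeatedly looks for a function of the state $k$ steps later that the current features predict poorly, and it adds a prediction of that function as a new feature.

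\begin{algorithm}[ht]
\caption{\Feat}\label{alg:features}
\begin{algorithmic}[1]
\Statex \textbf{Input:} step $h\le H-k-1$, roll-in $\mu$ for step $h$, action $a$
\Statex A \emph{rollout} draws $s_h\sim\mu$, plays $a$, then plays uniformly, and returns $(s,s')=(s_h,s_{h+k})$.
\State Let $z$ be the empty feature vector and $\bar\Lambda$ the empty matrix; $\kappa\gets2W/\lambda$
\For{$t=1,\dots,W$}
\State $(u_t,g_t)\gets\Pair$ on the following triples. Draw independent rollouts $(s,s')$, $(\tilde s,\tilde s')$, and return
\Statex \hspace{4em}$(s,\ s',\ 1/\kappa)$\quad or\quad $\bigl(s,\ \tilde s',\ -z(s)^\top\bar\Lambda^{-1}z(\tilde s)/\kappa\bigr)$,\quad each with probability $1/2$
\State $z_t\gets\Reg$ on $(s,g_t(s'))$ for a rollout $(s,s')$; append $z_t$ to $z$
\State Estimate the upper triangle of $\mu(zz^\top)$ entrywise by \Mean{}, symmetrize, and add $\lambda I$ to get $\bar\Lambda$
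\State If $\bar\Lambda$ has an eigenvalue below $\lambda/2$, abort the entire run with a default output
\EndFor
\State \Return $(z,\bar\Lambda)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Learned features]\label{thm:features}
Suppose that the MDP is $\cF$-closed and that all answers are valid. Then Algorithm~\ref{alg:features} does not abort, and $\Lambda/2\preceq\bar\Lambda\preceq2\Lambda$ for $\Lambda=\mu(zz^\top)+\lambda I$. For every $V:\cS\to[0,1]$, the function $f=P_h^a\bar P_{h+1}\cdots\bar P_{h+k}V$ satisfies
\[
\min_{w\in\mathbb R^W}\ \|f-w^\top z\|_\mu^2+\lambda\|w\|_2^2\le W^{-33}.
\]
\end{theorem}

The error is smaller than a high power of the number of features. Exploration needs this, because it multiplies the error by a polynomial in that number. The proof, in Appendix~\ref{app:features}, uses Corollary~\ref{cor:rank}(a) to find an iteration at which the new feature is almost redundant. At that iteration, the guarantee of \Pair{} implies that no member of $\cF$ is poorly predicted.

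\section{Replicable RL with learned features}

\subsection{Replicable exploration}\label{sec:explore}

We plan by policy search by dynamic programming (PSDP)~\cite{BKNS03}. Given roll-ins $\nu_1,\dots,\nu_{h-1}$ and a set $E$, the procedure $\Plan(h,E)$ chooses $\hat\pi_l$ for $l=h-1,\dots,1$. For each action $a$, it draws $s_l\sim\nu_l$, plays $a$, follows $\hat\pi_{l+1},\dots,\hat\pi_{h-1}$, and calls \Reg{} on $(s_l,\one_E(s_h))$. This gives $\hat Q_l(\cdot,a)$, and $\hat\pi_l$ is greedy for $\hat Q_l$ with a fixed rule for ties.

The procedure $\Plan(\text{reward})$ does the same for $l=H,\dots,1$ and the total reward divided by $H$. It regresses the immediate reward and the normalized future reward separately, so that both conditional means lie in $\cF$. Then $\hat Q_l(\cdot,a)$ is $1/H$ times the first estimate plus the second. At $l=H$ the second estimate is zero.

\begin{algorithm}[ht]
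\caption{\texttt{R-Lookahead}}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} episodic access to the MDP, parameters $v,\theta,\varepsilon,\rho,\delta$, shared seed
\State For $h\le\min\{k+1,H\}$, let $\nu_h$ be the roll-in of the uniform policy
\For{$h=1,\dots,H-k-1$}
\State $d_0\gets\nu_h$
\For{$i=1,\dots,K$}
\State $\mu_i\gets(d_0+\dots+d_{i-1})/i$
\State $(z_a,\bar\Lambda_a)\gets\Feat(h,\mu_i,a)$ for each $a\in\cA$
\State $E_i\gets\{s:\ z_a(s)^\top\bar\Lambda_a^{-1}z_a(s)>\Theta\text{ for some }a\}$ \Comment{states with unfamiliar features}
\State $\pi_i\gets\Plan(h,E_i)$; let $d_i$ be the roll-in of $\pi_i$ for step $h$
\EndFor
\State Let $\nu_{h+k+1}$ be the roll-in that follows $\mu_K$ to step $h$ and then plays uniformly
\EndFor
\State \Return $\Plan(\text{reward})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for \texttt{R-Lookahead}]\label{thm:main}
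Algorithm~\ref{alg:main} makes at most $W^{12}$ calls to the three routines, and each sample costs at most two episodes. In every MDP, two runs compute identical features, roll-in mixtures and final policies with probability at least $1-\rho$. In every $\cF$-closed MDP, the final policy is $\varepsilon$-optimal with probability at least $1-\delta$.
\end{theorem}

By Corollary~\ref{cor:rank}(b), there is a round in which the planner reaches few new states, although it is trying to reach $E_i$. In that round no policy reaches $E_i$ often through the states already covered. Outside $E_i$, Theorem~\ref{thm:features} shows that any event at step $h+k+1$ that is rare under our mixture is also rare under that policy. The resulting coverage constant is $C$ at every step, so errors add over the horizon and do not multiply. Appendix~\ref{app:main} contains the proof.

\subsection{Equivalence with replicable regression}\label{sec:equiv}

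A \emph{replicable RL algorithm for $\cF$} takes $A,H,\varepsilon,\rho,\delta$ and uses a number $N(A,H,\varepsilon,\rho,\delta)$ of episodes. It is $\rho$-replicable, and in every $\cF$-closed MDP it returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. The following is our main result.

\begin{theorem}[Equivalence]\label{thm:equiv}
Let $\cF$ be any class of $[0,1]$-valued functions that contains the constants. Then $\cF$ has a replicable RL algorithm if and only if it has a replicable regressor. Quantitatively:
\begin{enumerate}
\item[(a)] Given a regressor with sample complexity $n(\cdot)$, define $W$ by~\eqref{eq:W} with $v=6\,(n(A^{-40}/3,1/2,1/2)+1)$ and $\theta=1$. Let $\beta=\min\{\rho,\delta\}W^{-13}$. Then Algorithm~\ref{alg:main} is a replicable RL algorithm with
\[
N\le\poly\bigl(W,\ n(W^{-175},\beta,\beta),\ 1/\rho,\ \log(2/\delta)\bigr).
\]
\item[(b)] Given an RL algorithm with episode complexity $N(\cdot)$, there is a regressor with
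\[
n(\eta,\rho,\delta)\le M\cdot N\bigl(2,\,1,\,\eta^2/(2M),\,\rho/M,\,\delta/M\bigr),\qquad M=\lceil6/\eta^2\rceil .
\]
\end{enumerate}
In particular, if $n(\eta,\rho,\delta)\le(D/\eta\rho\delta)^p$ with $D,p\ge1$, then $N\le(DAH/\varepsilon\rho\delta)^{O(p^2)}$.
\end{theorem}

Part (a) combines Theorems~\ref{thm:pair} and~\ref{thm:main}. Part (b) is the easy direction: one-step decision problems reveal where a function exceeds each threshold. See Appendix~\ref{app:equiv}.

\subsection{Efficient replicable feature learning}\label{sec:dict}

The pair search of Theorem~\ref{thm:pair} enumerates labelings. For the standard models of feature learning there is a direct implementation. A \emph{dictionary} is a family of functions $\psi_j:\cS\to[0,1]$ indexed by $j\in\{0,1\}^b$. For $B\ge1$, let $\cF_{B,\zeta}$ consist of the $[0,1]$-valued functions that are within $\zeta$ in sup norm of some $\sum_jw_j\psi_j$ with $\|w\|_1\le B$. A \emph{correlation oracle} takes states, real weights $c_i$ and vectors $\omega,\omega'\in\mathbb R^b$, and solves problems of the forms
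\[
\arg\max_j\ \sum_ic_i\psi_j(s_i)+\langle\omega,j\rangle,\qquad
\arg\max_{j,j'}\ \sum_ic_i\psi_j(s_i)\psi_{j'}(s_i')+\langle\omega,j\rangle+\langle\omega',j'\rangle .
\]
Running time counts arithmetic operations and evaluations of the $\psi_j$.

\begin{theorem}[Dictionaries]\label{thm:dict}
There is a $\zeta=1/\poly(B,b,A,H,1/\varepsilon)$ such that Algorithm~\ref{alg:main} achieves the guarantees of Theorem~\ref{thm:main} for $\cF_{B,\zeta}$ with
\[
N=\poly(B,b,A,H,1/\varepsilon)\cdot\frac{\log(2/\rho\delta)}{\rho^2}
\]
episodes. It runs in time $\poly(N)$ with a correlation oracle, and in time $4^b\poly(N)$ with no oracle.
\end{theorem}

In the next statement, an MDP is linear in $\phi:\cS\times\cA\to[-1,1]^d$ if each $R_h$, and each $(s,a)\mapsto P_h^aV(s)$ with $V:\cS\to[0,1]$, equals $\langle\phi,w\rangle$ for some $w$ with $\|w\|_2\le\sqrt d$. This is the usual normalization.

\begin{corollary}\label{cor:apps}
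Omitting factors $\poly(A,H,1/\varepsilon)\log(2/\rho\delta)/\rho^2$, replicable RL is possible in the following models.
\begin{enumerate}
\item \textbf{Sparse linear MDPs.} The MDP is linear in an unknown set of $d$ out of $D$ given features. Then $N=\poly(d,\log D)$ episodes and time $\poly(D,N)$ suffice, with no oracle.
\item \textbf{Low-rank MDPs.} The MDP is linear in an unknown $d$-dimensional map from a finite class $\Phi$. Then $\poly(d,\log|\Phi|)$ episodes suffice, and the time is polynomial given a correlation oracle. No model of next-state distributions and no reachability assumption is needed.
\item \textbf{Two-layer networks.} States lie in $[-1,1]^p$, and all rewards and backups have the form $\sum_iw_i\sigma(\langle u_i,s\rangle)$. Here $\sigma:\mathbb R\to[0,1]$ is a fixed $1$-Lipschitz function, $\|w\|_1\le B$, $\|u_i\|_\infty\le B$, and the width is arbitrary. Then $\poly(p,B)$ episodes suffice, and the time is polynomial given a correlation oracle for discretized neurons.
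\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:dict}.

\subsection{Limitations}

Our polynomials have very large degree, and we report no experiments. For a given low-dimensional feature map, the bounds of~\cite{EHK+25} are smaller and do not depend on $A$. Some dependence on $A$ is unavoidable in our setting, since the constant functions already describe every $A$-armed bandit. Closure under all bounded functions is a strong assumption, but realizability and Bellman completeness alone are known to be insufficient even without replicability~\cite{CJ19}.

Theorem~\ref{thm:equiv} concerns samples and not time. Under a cryptographic assumption, ordinary RL has no efficient reduction to ordinary regression even in block MDPs~\cite{GMR24b}. We therefore expect that an efficient reduction needs something like pair search. The correlation oracle is agnostic and can be hard to implement for a given dictionary.

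\section{Related work}

\textbf{RL with learned features.}\quad
Low-rank MDPs can be learned with maximum likelihood oracles when a class of full transition models is given~\cite{AKKS20}, now with near-optimal sample complexity~\cite{HC26}. Model-free methods use min-max oracles~\cite{MCK+24,MBFR23}. Rohatgi and Foster~\cite{RF25} study which oracles are necessary, and identify regression on pairs of states as the right one for block MDPs. The closest algorithm to ours is that of Golowich, Moitra and Rohatgi~\cite{GMR24a}, who learn sparse and $\ell_1$-bounded linear MDPs in polynomial time. They also build roll-ins step by step and look ahead through a uniform action, using a convex program specific to their model. We borrow the analysis of PSDP against truncated occupancies, and the retraining of features on newly found policies, from~\cite{MBFR23,GMR24a}. Our counting of newly reached mass is related to the coverability argument of~\cite{XFB+23}, although here the bound is derived and not assumed. Predictions of future tests were used as features in~\cite{LSS01}. None of these works gives a replicability guarantee.

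\textbf{Replicability.}\quad
Replicable RL has been studied in tabular MDPs~\cite{EHKS23,KVYZ23,HLYY25}, in a list version~\cite{ZCP+25}, and with given linear features~\cite{EHK+25}. We follow~\cite{EHK+25} in replicating each batch of computation so that the next batch has the same distribution in both runs. He and Zhou~\cite{HZ26} study the related requirement of differential privacy with general function approximation. Our selection rule is a continuous form of the isolation lemma~\cite{MVV87}; similar perturbations give oracle-efficient private algorithms~\cite{NRW19}.

\section{Conclusion and future work}

In closed MDPs with finitely many actions, the classes that support replicable RL are exactly those that support replicable regression. The linear structure that exploration needs appears on its own after a few steps, and it can be learned replicably. Three questions remain. What is the true polynomial overhead of the reduction? Can a realizable oracle replace the agnostic pair search in low-rank MDPs? Does the equivalence survive when only a restricted family of functions has its backups in $\cF$?

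\appendix

\section{Proofs of Section~\ref{sec:smooth}}\label{app:smooth}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Suppose that $TV_1,\dots,TV_M$ are pairwise more than $2\gamma$ apart, where $M\ge2$. Let $\mu_0=\mu$, and define distributions $\mu_{j+1}$ by $\mu_{j+1}(V)=\mu_j(T_jV)$. Let $f_i^k=V_i$ and $f_i^j=T_jf_i^{j+1}$, so that $f_i^0=TV_i$. Put
\[
\xi=\gamma^3/2,\qquad\xi_j=(2^{k-j+1}-2)\xi,\qquad N=\lceil2\ln M/\xi\rceil,\qquad G=2^{c_0Av\log^2(8N/\alpha)} .
\]
We construct nonempty sets $[M]=I_k\supseteq\dots\supseteq I_0$ with $|I_j|\ge|I_{j+1}|/G$ such that
\begin{equation}\label{eq:induct}
\mu_j\Bigl(\bigl(|f_i^j-f_{i'}^j|-\alpha^{k-j}\bigr)_+\Bigr)\le\xi_j\qquad\text{for all }i,i'\in I_j .
\end{equation}
This holds for $j=k$ because all values lie in $[0,1]$.

Given $I_{j+1}$, let $r=\alpha^{k-j-1}$ and fix $i_0\in I_{j+1}$. Clipping to $[-r,r]$ gives, for each $i\in I_{j+1}$, a decomposition
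\[
f_i^{j+1}-f_{i_0}^{j+1}=r(2U_i-1)+e_i,\qquad U_i:\cS\to[0,1],\qquad\mu_{j+1}(|e_i|)\le\xi_{j+1}.
\]
Call a pair $i,i'$ \emph{bad} if the set $\{|T_jU_i-T_jU_{i'}|>\alpha/2\}$ has $\mu_j$-measure more than $\xi$. A sample of $N$ independent points from $\mu_j$ misses the set of a given bad pair with probability at most $e^{-\xi N}\le M^{-2}$. There are fewer than $M^2$ pairs, so we may fix $N$ points that meet the set of every bad pair.

By closure, $P_{h+j}^aU_i\in\cF$ for every action $a$. Cover $\cF$ on these points by balls of radius $\alpha/4$, using Proposition~\ref{prop:cover}. Assign to $i$ a tuple of $A$ balls, the $a$-th of which contains $P_{h+j}^aU_i$. There are at most $G$ tuples. Let $I_j$ be a largest set of indices with a common tuple. For $i,i'\in I_j$ we have $|T_jU_i-T_jU_{i'}|\le\alpha/2$ at all $N$ points, so the pair is not bad. Now
\[
|f_i^j-f_{i'}^j|\le2r\,|T_jU_i-T_jU_{i'}|+T_j|e_i|+T_j|e_{i'}| .
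\]
The first term is always at most $2$, and it is at most $r\alpha=\alpha^{k-j}$ outside a set of measure $\xi$. Each of the other terms has mean at most $\xi_{j+1}$. Since $2\xi+2\xi_{j+1}=\xi_j$, this proves~\eqref{eq:induct}.

We have $\xi_0\le2^k\gamma^3\le\gamma^2$, and the positive part in~\eqref{eq:induct} is at most $1$. Thus $\|f_i^0-f_{i'}^0\|_\mu\le\gamma+\sqrt{\xi_0}\le2\gamma$ for $i,i'\in I_0$. Separation forces $|I_0|=1$, and so $M\le G^k$.

It remains to solve for $L=\log M\ge1$. Since $N\le4L/\gamma^3$, we have $8N/\alpha\le32L/\gamma^4\le(L/\gamma)^9$. Hence $L\le D\log^2(L/\gamma)$ with $D=81c_0kAv$. The bound $\log^2x\le5\sqrt x$ for $x\ge1$ gives $L\le25D^2/\gamma$. Substituting back gives $L\le D\log^2(25D^2/\gamma^2)$. As $k\le1/\gamma$, this is at most $m_0$ for a suitable $c_1$.\qed

\subsection{Proof of Corollary~\ref{cor:rank}}

(a) Let $w^1,\dots,w^n$ be orthonormal right singular vectors whose singular values exceed $2m\gamma$. For $\sigma\in\{\pm1\}^n$, the vector $w^\sigma=\sum_l\sigma_lw^l$ has $\ell_1$-norm at most $\sqrt{nm}\le m$. So $V_\sigma=\frac12+\frac1{2m}\sum_iw_i^\sigma V_i$ takes values in $[0,1]$. For $\sigma\ne\sigma'$ we have $\|w^\sigma-w^{\sigma'}\|_2\ge2$, and therefore $\|TV_\sigma-TV_{\sigma'}\|_\mu>2\gamma$. Theorem~\ref{thm:smooth} gives $n\le m_0$.

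(b) If $h\le k$, every $d_h^{\pi_i}$ is at most $A^k$ times the law of $s_h$ under the uniform policy. The sum is then at most $A^k$.

Otherwise let $T=\bar P_{h-k}\cdots\bar P_{h-1}$. Then $d_h^{\pi_i}(D_i)\le A^kd_{h-k}^{\pi_i}(T\one_{D_i})$. It therefore suffices to bound $\sum_i(T\one_{D_i})(x_i)$ for arbitrary states $x_1,\dots,x_K$. For uniform $\sigma\in\{\pm1\}^K$, let $V_\sigma$ be the indicator of $\bigcup_{j:\sigma_j=1}D_j$. The sets are disjoint, so
\[
\sum_i(T\one_{D_i})(x_i)=2\,\E_\sigma\sum_i\sigma_i(TV_\sigma)(x_i)\le2\,\E_\sigma\sup_{V:\cS\to[0,1]}\sum_i\sigma_i(TV)(x_i).
\]
Apply Theorem~\ref{thm:smooth} to the empirical measure of the $x_i$. A maximal separated set is a $2\gamma$-net of size at most $2^{m_0}$. Passing to the net changes each sum by at most $2\gamma K$. The expected maximum over the net is at most $\sqrt{2Km_0\ln2}$, by the maximal inequality for sub-Gaussian variables. The right side is thus at most $4\gamma K+3\sqrt{m_0K}$.\qed

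\section{Proofs of Section~\ref{sec:pair}}\label{app:pair}

\begin{lemma}[Perturbed selection]\label{lem:select}
Let each $p$ in a finite set have a score $F(p)$ and a label $\chi(p)\in\{0,1\}^b$. Let $\Delta>0$, and draw $\omega$ uniformly from $[0,\Delta/(2b)]^b$. Given estimates with $\max_p|\hat F(p)-F(p)|\le\xi\le\Delta/4$, let $\hat p$ maximize $\hat F(p)+\langle\omega,\chi(p)\rangle$. Then $F(\hat p)\ge\max_pF(p)-\Delta$. If the labels are distinct, then with probability at least $1-8b^2\xi/\Delta$ over $\omega$, all such estimates give the same $\hat p$.
\end{lemma}

\begin{proof}
The perturbation lies in $[0,\Delta/2]$, so the loss in score is at most $2\xi+\Delta/2\le\Delta$.

For the second claim, consider a coordinate $i$ on which the labels are not constant, and fix the other coordinates of $\omega$. Take the best perturbed true score among labels with bit $i$ equal to $1$, and subtract the best among those with bit $i$ equal to $0$. This difference is $\omega_i$ plus a constant, so it lies in $[-2\xi,2\xi]$ with probability at most $8b\xi/\Delta$. If this happens for no $i$, the best perturbed true score exceeds every other by more than $2\xi$. The estimates then cannot change the maximizer.
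\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}

\textbf{The algorithm.} Let $\mathcal L$ be the regressor with parameters $(\eta/8,\delta/24,\delta/24)$, and take two seeds $r,r'$ for it from the shared randomness. Let $\mu$ and $\mu'$ be the marginals of $s$ and $s'$. A \emph{trial} draws independent samples $x\sim\mu^n$ and $x'\sim\mu'^n$, and lists the pairs
\[
\bigl(\mathcal L(x,y;r),\ \mathcal L(x',y';r')\bigr),\qquad y,y'\in\{0,1\}^n .
\]
Given $r$ and $r'$, let $\ell(p)$ be the probability that a trial lists the pair $p=(u,g)$. Then $\sum_p\ell(p)\le4^n$. Define
\[
F(p)=\bigl|\E[c\,u(s)g(s')]\bigr|-8\bigl(\tfrac12-\ell(p)\bigr)_+ .
\]
Add a symbol $\bot$, which stands for the pair of zero functions and has true and estimated score $0$. The set $\cP=\{p:\ell(p)\ge1/32\}\cup\{\bot\}$ has at most $33\cdot4^n$ elements. It depends on the seed and the distribution, but not on the sample.

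Let $b$ be least with $2^b\ge4(33\cdot4^n)^2/\rho$. The seed assigns independent uniform labels in $\{0,1\}^b$ to $\bot$ and to all pairs of strings. The algorithm estimates $\ell$ by frequencies $\hat\ell$ in $N$ trials, and estimates the correlations from $N$ further triples. This gives $\hat F$. It then applies perturbed selection with $\Delta=\eta/2$ to $\bot$ and all listed pairs.

\textbf{Estimation.} Let $\xi=\rho\eta/(64b^2)$, and let $N$ be a large constant times $(n+\log(2/\rho\delta))/\xi^2$. We claim that, with probability at least $1-\min\{\rho,\delta\}/2$,
\begin{equation}\label{eq:good}
|\hat F-F|\le\xi\ \text{ on }\cP,\qquad\hat\ell<1/4\ \text{ outside }\cP .
\end{equation}
The first part follows from Hoeffding's inequality and a union bound over $\cP$. For the second, the binomial tail bound gives
\[
\sum_{p\notin\cP}\Pr[\hat\ell(p)\ge1/4]\le\sum_{p\notin\cP}(4e\,\ell(p))^{N/4}\le4e\cdot4^n(e/8)^{N/4-1}.
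\]
A pair with $\hat\ell<1/4$ has $\hat F<-1$ and loses to $\bot$. Under~\eqref{eq:good}, the algorithm therefore performs perturbed selection over $\cP$. It uses $(2n+1)N$ samples, as claimed.

\textbf{Stability.} The labels on $\cP$ are distinct except with probability $\rho/4$. The exceptional event of Lemma~\ref{lem:select} has probability at most $\rho/4$. Outside these events and the failure of~\eqref{eq:good}, the output is the maximizer of the perturbed true score on $\cP$. This is the canonical answer.

\textbf{Accuracy.} Fix $f,f'\in\cF$ that attain the supremum in Definition~\ref{def:routines} to within $\eta/4$. Let $u$ be the canonical answer of $\mathcal L$ with seed $r$, on examples with marginal $\mu$ and conditional mean $f$. Except with probability $2\delta/24$ over $r$, we have $\|u-f\|_\mu\le\eta/8$. By Markov's inequality, except with probability $4\delta/24$ over $r$, the regressor returns $u$ with conditional probability at least $3/4$. Define $g$ in the same way from $r'$, $\mu'$ and $f'$.

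With probability at least $1-\delta/2$, it follows that $\ell(u,g)\ge9/16$ and that $F(u,g)$ is at least the supremum minus $\eta/2$. Under~\eqref{eq:good}, selection loses at most another $\eta/2$. The absolute correlation of the output is at least its score, so the output is valid.

\textbf{The fat-shattering bound.} This is the counting argument of~\cite{BI91}. Let $\mu$ be uniform on $v$ points that are $\beta$-shattered. There are at least $e^{v/8}$ sign vectors at pairwise Hamming distance at least $v/4$, by the Gilbert--Varshamov bound. The corresponding functions are pairwise at least $\beta$ apart in $L_2(\mu)$. Run the regressor with $n=n(\beta/3,1/2,1/2)$. For a fixed seed and unlabeled sample it has at most $2^n$ outputs, and each is within $\beta/3$ of at most one of these functions. Summing the success probabilities gives $e^{v/8}/2\le2^n$, so $v\le6(n+1)$.\qed

\section{Proofs of Section~\ref{sec:features}}\label{app:features}

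\subsection{Proof of Theorem~\ref{thm:features}}

Write $T=P_h^a\bar P_{h+1}\cdots\bar P_{h+k-1}$, and take inner products in $L_2(\mu)$. The conditional mean of $g_t(s')$ is $Tg_t$, which lies in $\cF$ by closure. Hence $\|z_t-Tg_t\|_\mu\le\eta$.

Let $Z_t:\mathbb R^t\to L_2(\mu)$ be the map $w\mapsto\sum_{i\le t}w_iz_i$. Put $\Lambda_t=Z_t^*Z_t+\lambda I$ and $\mathcal R_t=I-Z_t\Lambda_t^{-1}Z_t^*$, with $\mathcal R_0=I$. Then $0\preceq\mathcal R_t\preceq I$, and
\begin{equation}\label{eq:ridge}
\langle y,\mathcal R_ty\rangle=\min_w\ \|y-Z_tw\|_\mu^2+\lambda\|w\|_2^2 .
\end{equation}
This quantity is convex in $y$ and nonincreasing in $t$. The estimate $\bar\Lambda_t$ differs from $\Lambda_t$ by at most $W\eta\le\lambda/2$ in operator norm. So $\Lambda_t/2\preceq\bar\Lambda_t\preceq2\Lambda_t$, and there is no abort. The weights of the triples lie in $[-1,1]$, since $\|z\|_2^2\le W$ and $\|\bar\Lambda_t^{-1}\|\le2/\lambda$.

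\textbf{Some feature is almost redundant.} The map $Z_W$ is within $\sqrt W\eta$ in operator norm of $w\mapsto\sum_tw_tTg_t$. By Corollary~\ref{cor:rank}(a), at most $m_0$ singular values of $Z_W$ exceed $2W\gamma+\sqrt W\eta$, and this threshold is at most $\sqrt\lambda$. All singular values are at most $\sqrt W$. Taking Schur complements and using~\eqref{eq:m0},
\[
\prod_{t=1}^W\Bigl(1+\frac{\langle z_t,\mathcal R_{t-1}z_t\rangle}\lambda\Bigr)=\det(\Lambda_W/\lambda)\le(1+W/\lambda)^{m_0}2^W\le4^W .
\]
Fix a $t$ with $\langle z_t,\mathcal R_{t-1}z_t\rangle\le3\lambda$. Then $\|\mathcal R_{t-1}Tg_t\|_\mu\le\sqrt{3\lambda}+\eta\le2\sqrt\lambda$.

\textbf{At that iteration every member of $\cF$ is well predicted.} For $[0,1]$-valued $u$ and $g$, let
\[
\Gamma(u,g)=\langle u,\mathcal R_{t-1}Tg\rangle=\langle u,Tg\rangle-(Z_{t-1}^*u)^\top\Lambda_{t-1}^{-1}(Z_{t-1}^*Tg).
\]
Define $\bar\Gamma$ by the last expression with $\bar\Lambda_{t-1}$ in place of $\Lambda_{t-1}$. The triples of iteration $t$ satisfy $\E[c\,u(s)g(s')]=\bar\Gamma(u,g)/(2\kappa)$. Both vectors in the quadratic form have norm at most $\sqrt W$, and the two inverses differ by at most $2W\eta/\lambda^2$. Thus
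\[
|\bar\Gamma-\Gamma|\le2W^2\eta/\lambda^2=2W^{-36}\le\sqrt\lambda/10 .
\]
Also $2\kappa\eta\le\sqrt\lambda/10$, and $|\Gamma(u_t,g_t)|\le2\sqrt\lambda$ by the choice of $t$. Validity of \Pair{} gives
\[
\theta\sup_{f,f'\in\cF}|\bar\Gamma(f,f')|\le|\bar\Gamma(u_t,g_t)|+2\kappa\eta\le2.2\sqrt\lambda .
\]
Consequently $|\Gamma(f,f')|\le3\sqrt\lambda/\theta\le W^{-33}$ for all $f,f'\in\cF$.

If $f'\in\cF$, then also $Tf'\in\cF$, and so $\langle Tf',\mathcal R_WTf'\rangle\le\Gamma(Tf',f')\le W^{-33}$. Finally, $\bar P_{h+k}V$ is an average of $A$ members of $\cF$. Convexity of~\eqref{eq:ridge} completes the proof.\qed

\section{Proofs of Section~\ref{sec:explore}}\label{app:main}

In the next two lemmas, the MDP is $\cF$-closed and all answers are valid. For a policy $\pi$, define its \emph{truncated occupancies} by $\bar d_1^\pi=q$ and
\[
\tilde d_{l+1}^\pi(V)=\bar d_l^\pi\Bigl(\sum_a\pi_l(a\mid\cdot)P_l^aV\Bigr),\qquad\bar d_{l+1}^\pi=\min\{\tilde d_{l+1}^\pi,\ C\nu_{l+1}\}.
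\]
The minimum of two measures is taken pointwise on their densities. These measures appear only in the analysis. We have $\bar d_l^\pi\le d_l^\pi$ and $\bar d_l^\pi\le C\nu_l$, and $\bar d_l^\pi$ involves only the roll-ins $\nu_1,\dots,\nu_l$. Write $R_l^\pi=\sum_a\pi_l(a\mid\cdot)R_l(\cdot,a)$.

\begin{lemma}[Planning]\label{lem:plan}
For every policy $\pi$, the output $\hat\pi$ of $\Plan(h,E)$ satisfies $d_h^{\hat\pi}(E)\ge\bar d_h^\pi(E)-\tau$. The output of $\Plan(\textup{reward})$ satisfies $J(\hat\pi)\ge\sum_l\bar d_l^\pi(R_l^\pi)-H\tau$.
\end{lemma}

\begin{proof}
In the first case let $\iota=0$ and $U_h=\one_E$. In the second let $\iota=1/H$ and $h=H+1$, and read every term involving $U_{H+1}$ as zero. Define
\[
Q_l(\cdot,a)=\iota R_l(\cdot,a)+P_l^aU_{l+1},\qquad U_l(s)=Q_l(s,\hat\pi_l(s)).
\]
Then $U_l$ is the true value function of $\hat\pi$ for the payoff in question, and it takes values in $[0,1]$. The regressions have conditional means in $\cF$, so $\|\hat Q_l(\cdot,a)-Q_l(\cdot,a)\|_{\nu_l}\le2\eta$. Let $e_l=\max_a|\hat Q_l(\cdot,a)-Q_l(\cdot,a)|$. By Cauchy--Schwarz and $\bar d_l^\pi\le C\nu_l$, we have $\bar d_l^\pi(e_l)\le2\eta\sqrt{CA}$.

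Since $\hat\pi_l$ is greedy, $U_l\ge\sum_a\pi_l(a\mid\cdot)Q_l(\cdot,a)-2e_l$. Integrate, and use $U_{l+1}\ge0$ and $\tilde d_{l+1}^\pi\ge\bar d_{l+1}^\pi$. This gives
\[
\bar d_l^\pi(U_l)\ge\iota\,\bar d_l^\pi(R_l^\pi)+\bar d_{l+1}^\pi(U_{l+1})-4\eta\sqrt{CA}.
\]
Summing over $l<h$ proves both claims, because $4H\eta\sqrt{CA}\le\tau$.
\end{proof}

\begin{lemma}[Coverage]\label{lem:coverage}
For every policy $\pi$ and every $2\le l\le H$, we have $\tilde d_l^\pi(\cS)-\bar d_l^\pi(\cS)\le10/W$.
\end{lemma}

\begin{proof}
For $l\le k+1$ nothing is lost, since $\tilde d_l^\pi\le A^k\nu_l\le C\nu_l$. Let $l=h+k+1$, and consider iteration $h$ of the outer loop. The roll-ins $\nu_1,\dots,\nu_h$ are fixed before it begins.

\textbf{A round with little new mass.} Let $\Delta_i$ be the mass of the positive part of $d_i-\sum_{j<i}d_j$. For nonnegative numbers,
\[
\sum_{i=1}^K\Bigl(x_i-\sum_{j<i}x_j\Bigr)_+\le\max_{1\le i\le K}x_i .
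\]
Apply this to densities, and partition $\cS$ into sets $D_1,\dots,D_K$ such that $d_i$ has the largest density on $D_i$. By Corollary~\ref{cor:rank}(b) and $m_0\le W$,
\[
\frac1K\sum_i\Delta_i\le\frac1K\sum_id_i(D_i)\le W\bigl(4\gamma+3\sqrt{W/K}\bigr)\le4\tau .
\]
Fix a round $i$ with $\Delta_i\le4\tau$. Let $z_a$, $\bar\Lambda_a$ and $\Lambda_a$ refer to this round. Theorem~\ref{thm:features} gives $\mu_i(z_a^\top\bar\Lambda_a^{-1}z_a)\le2W$. By Markov's inequality, $\mu_i(E_i)\le2AW/\Theta$. Hence $d_i(E_i)\le\Delta_i+K\mu_i(E_i)\le6\tau$, and Lemma~\ref{lem:plan} gives
\begin{equation}\label{eq:rare}
\bar d_h^\pi(E_i)\le7\tau .
\end{equation}

\textbf{Familiar states have covered futures.} Fix $V:\cS\to[0,1]$, and let $f_a=P_h^a\bar P_{h+1}\cdots\bar P_{h+k}V$. Put $x=\sum_a\mu_i(f_a)$. Since $\mu_i\le K\mu_K$, the definition of $\nu_l$ gives $x\le KA\,\nu_l(V)$. Let $w_a$ be the minimizer in Theorem~\ref{thm:features} for $f_a$. As $0\le f_a\le1$,
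\[
w_a^\top\Lambda_aw_a=\|w_a^\top z_a\|_{\mu_i}^2+\lambda\|w_a\|_2^2\le2\|f_a\|_{\mu_i}^2+2W^{-33}\le2x+2W^{-33}.
\]
For $s\notin E_i$, Cauchy--Schwarz gives $(w_a^\top z_a(s))^2\le\Theta\,w_a^\top\bar\Lambda_aw_a\le4\Theta(x+W^{-33})$. Therefore
\begin{equation}\label{eq:point}
|w_a^\top z_a(s)|\le2\sqrt{\Theta x}+2W^{-11}\le\Theta x/\tau+2\tau .
\end{equation}
Next, $\bar d_h^\pi\le C\nu_h\le CK\mu_i$ and $A^2\le W$. By Cauchy--Schwarz,
\begin{equation}\label{eq:resid}
\bar d_h^\pi\Bigl(\max_a|f_a-w_a^\top z_a|\Bigr)\le\sqrt{CKA\,W^{-33}}\le\tau .
\end{equation}
Use $f_a\le1$ and~\eqref{eq:rare} on $E_i$, and use~\eqref{eq:point} and~\eqref{eq:resid} outside it. This yields $\bar d_h^\pi(\max_af_a)\le\Theta x/\tau+10\tau$.

Dropping the truncations after step $h$ can only increase $\tilde d_l^\pi(V)$. At each of the $k$ steps $h+1,\dots,h+k$, the action probabilities of $\pi$ are at most $A$ times the uniform ones. So
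\[
\tilde d_l^\pi(V)\le A^k\,\bar d_h^\pi\bigl(\max_af_a\bigr)\le\frac{W\Theta KA}\tau\,\nu_l(V)+10W\tau=C\nu_l(V)+\frac{10}W .
\]
Take $V$ to be the indicator of the set on which $\tilde d_l^\pi$ has larger density than $C\nu_l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Number of calls.} One run of \Feat{} makes at most $2W^3$ calls, and one run of \Plan{} makes at most $2HA$. Since $HA\le W$, the total is at most $HK(2AW^3+2HA)+2HA\le W^{12}$.

\textbf{Accuracy.} Conditional on the past, each call receives i.i.d.\ samples and a fresh seed. By a union bound, all answers are valid with probability at least $1-\delta$. On this event, Lemma~\ref{lem:coverage} gives $\bar d_l^\pi(\cS)\ge1-10H/W$ for all $l$ and $\pi$. Since $\bar d_l^\pi\le d_l^\pi$, Lemma~\ref{lem:plan} and~\eqref{eq:W} give
\[
J(\hat\pi)\ge J(\pi)-10H^2/W-H\tau\ge J(\pi)-\varepsilon .
\]

\textbf{Replicability.} Fix any MDP. The distribution passed to a call is determined by the earlier answers and their seeds. Define the canonical execution by giving every call its canonical answer. It depends only on the MDP and on the seeds of the calls. An actual run first departs from it at a given call with probability at most $\rho/(2W^{12})$. So each run follows it throughout with probability at least $1-\rho/2$, and both runs do with probability at least $1-\rho$. The features, mixtures and policies are functions of the answers and the seed.

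The coins used to sample mixtures, uniform actions and labels count as part of the data in this argument. They may also come from the shared seed, because the last union bound does not require the two runs to be independent.\qed

\section{Proofs of Section~\ref{sec:equiv}}\label{app:equiv}

\subsection{Proof of Theorem~\ref{thm:equiv}}

(a) By Theorem~\ref{thm:pair}, the stated $v$ bounds $\fat_{A^{-40}}(\cF)$, and all three routines are available with $\theta=1$. The regressor is invoked with accuracy at least $\eta/8\ge W^{-175}$. Its other two parameters are at least $\min\{\rho,\delta\}/(24W^{12})\ge\beta$. Theorem~\ref{thm:main} now gives the claim. If $n\le(D/\eta\rho\delta)^p$, then $W\le(DAH/\varepsilon)^{O(p)}$, and the last statement of the theorem follows.

(b) Let the examples $(s,y)$ have marginal $\mu$. For $i\in[M]$, simulate an MDP with horizon $1$ and initial distribution $\mu$, in which action $1$ pays $y$ and action $2$ pays $i/M$. Each episode uses one example. Run the RL algorithm on it with accuracy $\varepsilon'=\eta^2/(2M)$ and parameters $\rho/M$ and $\delta/M$. Let $p_i(s)$ be the probability that the returned policy plays action $1$. Output $g=\frac1M\sum_ip_i$, as in the probing reduction of~\cite{LZ05}. A union bound shows that $g$ is $\rho$-replicable.

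Suppose that $\E[y\mid s]=f(s)$ with $f\in\cF$. Then all $M$ MDPs are $\cF$-closed. With probability at least $1-\delta$, for every $i$,
\[
\mu\bigl(|f-i/M|\cdot|p_i-\one\{f\ge i/M\}|\bigr)\le\varepsilon' .
\]
The average of the indicators $\one\{f\ge i/M\}$ is within $1/M$ of $f$. At each state, at most two indices have $|f-i/M|<1/M$. Hence $\|g-f\|_\mu^2\le\mu(|g-f|)\le3/M+M\varepsilon'\le\eta^2$.\qed

\section{Proofs of Section~\ref{sec:dict}}\label{app:dict}

\subsection{Proof of Theorem~\ref{thm:dict}}

Take $v=12B^2bA^{80}$ and $\theta=B^{-2}$. Define $W$ and $\eta$ by~\eqref{eq:W} and~\eqref{eq:params}, and let $\zeta=\eta^2/(8B)$. Write $\cF=\cF_{B,\zeta}$.

\textbf{Fat-shattering dimension.} Let $\beta=A^{-40}$, so that $\zeta\le\beta/2$. If $n$ points are $\beta$-shattered, then for uniform signs $\sigma$,
\[
\beta n\le\E_\sigma\sup_{f\in\cF}\sum_i\sigma_if(s_i)\le\zeta n+B\sqrt{2n(b+1)\ln2}.
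\]
Hence $n\le8B^2(b+1)\ln2/\beta^2\le v$.

\textbf{Selection.} Suppose that candidates have distinct labels of $b'\le2b+1$ bits, and that their scores are means of observable variables bounded by $2B$. Apply Lemma~\ref{lem:select} to empirical means, with $\xi=\rho'\Delta/(16b'^2)$. By Hoeffding's inequality,
\[
O\Bigl(\frac{B^2b^4\,(b+\log(2/\rho'\delta'))}{\rho'^2\Delta^2}\Bigr)
\]
samples make all estimates $\xi$-accurate with probability at least $1-\min\{\rho',\delta'\}/2$. The selection is then $\rho'$-stable, and it is within $\Delta$ of the best score with probability at least $1-\delta'$.

\textbf{Pair search.} Select a sign and a pair $(j,j')$ with score $\pm\E[c\,\psi_j(s)\psi_{j'}(s')]$ and $\Delta=\eta/2$. For $f,f'\in\cF$,
\[
\bigl|\E[c\,f(s)f'(s')]\bigr|\le B^2\max_{j,j'}\bigl|\E[c\,\psi_j(s)\psi_{j'}(s')]\bigr|+3\zeta .
\]
Since $3\zeta\le\eta/2$, this implements \Pair{} with ratio $B^{-2}$.

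\textbf{Regression.} We use the greedy approximation of Jones and Barron~\cite{Bar93}. Let $g_0=0$ and $M=\lceil8B^2/\eta^2\rceil$. For $t=1,\dots,M$, select a sign and an index with score $\pm\E[\psi_j(s)(y-g_{t-1}(s))]$ and $\Delta=\eta^2/(4B)$. Let $\varphi_t=\pm B\psi_j$ be the result, and let $g_t=\frac1t\sum_{i\le t}\varphi_i$. Return $g_M$ clipped to $[0,1]$. Divide the stability and failure parameters equally among the $M$ selections. Stability follows from the canonical execution argument of Appendix~\ref{app:main}.

Suppose that $\E[y\mid s]=f(s)$ with $f\in\cF$, and that all selections succeed. Let $f^\circ$ be a combination with coefficient norm at most $B$ that is within $\zeta$ of $f$. Since $|f-g_{t-1}|\le2B$,
\[
\langle f-g_{t-1},\varphi_t\rangle\ge\langle f-g_{t-1},f^\circ\rangle-B\Delta\ge\langle f-g_{t-1},f\rangle-B(\Delta+2\zeta).
\]
Put $e_t=t(g_t-f)=e_{t-1}+\varphi_t-f$. The display shows that $\langle e_{t-1},\varphi_t-f\rangle\le(t-1)B(\Delta+2\zeta)$. Therefore
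\[
\|e_t\|_\mu^2\le\|e_{t-1}\|_\mu^2+2(t-1)B(\Delta+2\zeta)+4B^2 .
\]
Summing gives $\|g_M-f\|_\mu^2\le4B^2/M+B(\Delta+2\zeta)\le\eta^2$. Clipping does not increase the error.

\textbf{Cost.} The quantities $W$, $1/\eta$ and $M$ are polynomial in $B,b,A,H,1/\varepsilon$. Theorem~\ref{thm:main} and the sample bound for selection give the stated $N$. Each selection takes two oracle calls, one per sign, or an enumeration of at most $2\cdot4^b$ candidates. Every learned function is a combination of polynomially many dictionary elements, up to clipping. Every mixture has at most $HK+1$ components, and every matrix has order at most $W$. The remaining computation is therefore polynomial.\qed

\subsection{Proof of Corollary~\ref{cor:apps}}

For the first two models, let the dictionary consist of the positive and negative parts of $s\mapsto\phi_i(s,a)$, for every candidate coordinate $\phi_i$ and every action $a$. Repeat elements so that its size is a power of two. A coefficient vector in $\mathbb R^d$ of Euclidean norm at most $\sqrt d$ has $\ell_1$-norm at most $d$, so $B=2d$ suffices. The dictionary has size $O(AD)$ in the first model and $O(Ad|\Phi|)$ in the second. In the first model, enumeration takes polynomial time.

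For networks, restrict each coordinate of $u$ to a grid of spacing $\zeta/(Bp)$ in $[-B,B]$. Rounding all neurons changes the network by at most $\zeta$, and $b=O(p\log(2Bp/\zeta))$. Theorem~\ref{thm:dict} requires $1/\zeta$ to exceed a polynomial in $B,b,A,H,1/\varepsilon$. Since $b$ is logarithmic in $1/\zeta$, some $1/\zeta=\poly(p,B,A,H,1/\varepsilon)$ meets this requirement.\qed

\end{document}
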